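\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathbf e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}

\begin{document}

\title{\Large\bf Permutation test for the multivariate coefficient of variation in high-dimensional factorial designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known permutation tests for the multivariate coefficient of variation are justified for a fixed dimension, under a non-degeneracy condition, and when the pooled mean is not zero. We construct a Wald-type permutation test for factorial designs that needs none of these restrictions. It is exact under exchangeability and asymptotically exact for general contrasts, for dimensions $d$ up to a small multiple of the sample size $n$. Fourth moments suffice for fixed distributions. In growing dimension we assume only that standardized projections have bounded moments of some order above four. For $d=o(n)$ the test has the same local power as in fixed dimension, which no test can achieve when $d$ is proportional to $n$. A change of statistic is necessary: the existing permutation test loses its level when $d$ is of order $\sqrt n$, and also when the pooled mean vanishes.
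\end{abstract}

\section{Introduction}

The coefficient of variation expresses dispersion relative to the mean, and so allows comparisons between measurements on different scales. For a $d$-dimensional observation with mean $\mu$ and covariance matrix $\Sigma$, Voinov and Nikulin (1996) defined the multivariate coefficient of variation (MCV) as $C=(\mu^\top\Sigma^{-1}\mu)^{-1/2}$. Its reciprocal $B$ is the standardized mean, known in finance as the maximal Sharpe ratio. For panels of biomarkers or assets, $d$ is often not small compared with the sample size $n$.

Aerts and Haesbroeck (2017) compared several MCVs under (semi-)parametric models. Studentized permutation tests avoid such models; see Janssen (1997), Chung and Romano (2013), Pauly et al.\ (2015) and, for the univariate coefficient, Pauly and Smaga (2020). Our starting point is Theorem 4 of Ditzhaus and Smaga (2022), which states that the permutation distribution of a Wald-type statistic for MCVs in factorial designs has a chi-square limit. It assumes a fixed dimension, finite fourth moments, that no coordinate is conditionally two-point distributed, and a non-zero pooled mean. Ditzhaus and Smaga (2023) extended it to other MCV variants and to the bootstrap under the same kind of conditions. We know of no permutation theory for the MCV in growing dimension.

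More is known about estimation. Bodnar et al.\ (2019) treat normal data with $d$ proportional to $n$. Without a model, the bias of the plug-in estimator can be removed by $U$-statistics of growing order (Robins et al., 2008; Liu et al., 2017, 2026). The widest range known to us under moment conditions alone is $d\log^2(en)=o(n)$, due to Chang and Kuchibhotla (2026). These results concern independent samples. Permuted groups are dependent, and they resemble samples from a mixture whose MCV can be infinite even if all groups are well behaved.

We propose a permutation test that
\begin{enumerate}
\item[(i)] is finitely exact under exchangeability and asymptotically exact for $d\le cn$, with a small constant $c$;
\item[(ii)] needs neither a non-degeneracy condition nor a condition on the pooled mean;
\item[(iii)] needs no sparsity, independent components or bound on the condition number of $\Sigma$;
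\item[(iv)] keeps the fixed-dimensional local power in the optimal range $d=o(n)$.
\end{enumerate}

Section 2 describes the model and the estimator. Section 3 introduces the test statistic, and Section 4 contains the main result, Theorem 3. Section 5 shows where the plug-in test fails and proves that the range in (iv) is optimal. Section 6 concludes, and the proofs are in the appendix.

\section{The set-up}

Let $X_{ij}\sim P_i$, $i=1,\dots,k$, $j=1,\dots,n_i$, be independent vectors in $\R^d$, and let $n=\sum_in_i$. The number $k\ge2$ is fixed, and $n_i/n\ge\kappa$ for a fixed $\kappa>0$. The dimension and the distributions may depend on $n$. We test
\[
\mathcal H_{0,C}:T(C_1,\dots,C_k)^\top=0\qquad\text{or}\qquad \mathcal H_{0,B}:T(B_1,\dots,B_k)^\top=0,
\]
where $T$ is a fixed orthogonal projection of rank $r\ge1$ with $T\mathbf 1=0$. This covers the one-way layout as well as main and interaction effects.

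For $X\sim P$ with nonsingular $\Sigma$, put $p=d+1$, $W=(1,X^\top)^\top$, $M=E(WW^\top)$ and $\theta=\mu^\top\Sigma^{-1}\mu$. Let $\e$ be the first unit vector. Block inversion gives, as in Pav (2013),
\[
\eta:=\e^\top M^{-1}\e=1+\theta .
\]
Further, let
\[
R=\eta^{-1/2}\e^\top M^{-1}W,\qquad \psi(X)=1-R^2,\qquad \tau^2=E\psi(X)^2 .
\]
Then $E\psi(X)=0$, and $\eta\psi$ is the influence function of $\theta$. An index $i$ refers to $P_i$. For $q\ge4$ and $K\ge1$, let $\mathcal P(q,K)$ be the class of distributions with nonsingular $\Sigma$ and
\[
E|v^\top W|^q\le K(v^\top Mv)^{q/2}\qquad\text{for all }v\in\R^p .
\]
Up to the value of $K$, this says that the standardized projections of $X$ have bounded $q$th moments. We write $\|\cdot\|$ for Euclidean and operator norms, and $\lesssim$ for inequalities up to factors that depend only on $q,K,k,\kappa$.

We estimate $\eta$ from a sample $W_1,\dots,W_\nu$ as follows. Set
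\[
m=\lceil\sqrt{\nu p}\,\rceil,\quad h=\sqrt{p/m},\quad L=\lceil\log_2\nu\rceil,\quad b=\lfloor(\nu-m)/L\rfloor,\quad N=Lb .
\]
The first $m$ observations form the \emph{pilot sample}, and the next $N$ form the \emph{main sample}. Note that $h\le(p/\nu)^{1/4}$, and that $N/\nu\to1$ if $p/\nu\to0$.

Start with $J=\{1,\dots,m\}$ and write $G_J=m^{-1}\sum_{j\in J}W_jW_j^\top$. As long as $G_J$ is nonsingular and some $j\in J$ satisfies $W_j^\top G_J^{-1}W_j>hm$, delete the smallest such $j$. Let $\Omega=G_J^+$ be the Moore--Penrose inverse for the final set. Such iterated outlier removal was studied by Dunagan and Vempala (2004).

Split the main sample into $L$ blocks of size $b$, and let $M_l$ be the mean of $W_jW_j^\top$ in block $l$. With $(L)_t=L!/(L-t)!$, define
\begin{equation}\label{est}
\widehat\eta=\sum_{t=0}^L\frac1{(L)_t}\sum_{l_1,\dots,l_t\ \mathrm{distinct}}\e^\top(I-\Omega M_{l_1})\cdots(I-\Omega M_{l_t})\Omega\e .
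\end{equation}
This is a blocked version of the Neumann series estimators of Liu et al.\ (2017) and Chang and Kuchibhotla (2026). The blocks allow exact evaluation by the subset recursion of colour coding (Alon et al., 1995). Put $y_\emptyset=\Omega\e$ and $y_A=\sum_{l\in A}(I-\Omega M_l)y_{A\setminus\{l\}}$ for $A\subset\{1,\dots,L\}$. Then $\widehat\eta=\sum_A\e^\top y_A/(L)_{|A|}$, which takes $O(\nu p^2\log\nu)$ operations once $\Omega$ is known.

Finally, let $\widehat\tau$ be the empirical standard deviation divided by the mean of the numbers $(\e^\top\Omega W_j)^2$ in the main sample, with $0/0=0$.

\section{Wald-type test statistic}

We need an expansion of $\widehat\eta$ that is uniform in $P$, because it will also be applied to the pooled distribution.

\begin{theorem}\label{thm:exp}
For every $K$ there is $c(K)>0$ such that the following holds for an i.i.d.\ sample from $P\in\mathcal P(4,K)$ with $p\le c(K)\nu$. Outside an event of probability $\lesssim m^{-1/5}$ that depends only on the pilot sample,
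\[
E\Big[\Big(\frac{\widehat\eta}{\eta}-1-\frac1N\sum_{j=m+1}^{m+N}\psi(X_j)\Big)^2\,\Big|\,X_1,\dots,X_m\Big]\lesssim\frac p{\nu^2}.
\]
\end{theorem}

Our only distributional requirement is the following.

\begin{assump}
One of the following holds.
\begin{enumerate}
\item[(a)] The dimension and $P_1,\dots,P_k$ are fixed, with finite fourth moments and nonsingular covariance matrices.
\item[(b)] $P_1,\dots,P_k\in\mathcal P(q,K)$ for fixed $q>4$ and $K$, and $p\le\kappa\,c(K/\kappa^2)\,n$.
\end{enumerate}
\end{assump}

Two degeneracies remain possible: $\tau$ may be close to zero, and so may $\theta$. To deal with the first, choose a variance floor $\varepsilon_n$ such that
\begin{equation}\label{floor}
1/\log n\le\varepsilon_n\le\log n,\qquad (p/n)^{1/4}=o(\varepsilon_n).
\end{equation}
For $d=o(n)$ one can take $\varepsilon_n=1/\log(n/p)\to0$. In proportional dimension $\varepsilon_n$ must diverge, but it may do so arbitrarily slowly. Let $\xi_1,\dots,\xi_k$ be independent $N(0,1)$ variables, independent of the data, and put
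\[
\widehat\sigma_i^2=\max(\widehat\tau_i^2,\varepsilon_n),\qquad
\widetilde\theta_i=\widehat\eta_i\Big(1+\xi_i\sqrt{(\widehat\sigma_i^2-\widehat\tau_i^2)/N_i}\,\Big)-1 .
\]
Noise is thus added only when the estimated variance falls below the floor. Rinaldo et al.\ (2019) used added noise for a similar purpose.

To deal with the second, let $g(x)=x^{-1/2}$ when testing $\mathcal H_{0,C}$ and $g(x)=x^{1/2}$ when testing $\mathcal H_{0,B}$. Let $g_n$ equal $g$ on $[n^{-1/3},\infty)$, continued to the left by its tangent. The Wald-type statistic is
\[
S_n=(T\widehat\gamma)^\top(T\widehat VT^\top)^+T\widehat\gamma,\qquad
\widehat\gamma_i=g_n(\widetilde\theta_i),\qquad
\widehat V=\operatorname{diag}\big(g_n'(\widetilde\theta_i)^2\widehat\eta_i^2\widehat\sigma_i^2/N_i\big).
\]
With $\sigma_i^2=\max(\tau_i^2,\varepsilon_n)$, its population counterpart is
\[
\lambda_n=(T\gamma)^\top(TVT^\top)^+T\gamma,\qquad \gamma_i=g_n(\theta_i),\qquad V=\operatorname{diag}\big(g_n'(\theta_i)^2\eta_i^2\sigma_i^2/N_i\big).
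\]
If $\max_iC_i\le n^{1/6}$, then $\gamma$ is the vector of MCVs or standardized means.

\begin{theorem}\label{thm:wald}
Under Assumption 1, $P(S_n\le x)-P(\chi_r^2(\lambda_n)\le x)\to0$ for every $x$, where $\chi^2_r(\lambda)$ is chi-square distributed with noncentrality $\lambda$.
\end{theorem}

\section{Permutation method}

Let $\mathbf X^\pi=(X_{ij}^\pi)$ be a uniformly random rearrangement of the pooled observations $\mathbf X$. Let $S_n^\pi$ be the statistic computed from $\mathbf X^\pi$ and a fresh copy $\xi^\pi$ of $\xi=(\xi_1,\dots,\xi_k)^\top$. The test $\varphi_n^\pi$ rejects if $S_n$ exceeds the conditional $(1-\alpha)$-quantile of $S_n^\pi$ given $\mathbf X$, where $0<\alpha<1$. Write $\operatorname{pow}(\lambda)=P(\chi_r^2(\lambda)>\chi^2_{r,1-\alpha})$.

\begin{theorem}\label{thm:perm}
Under Assumption 1, whether or not the null hypothesis holds,
\[
\sup_{x\in\R}\big|P(S_n^\pi\le x\mid\mathbf X)-P(\chi_r^2\le x)\big|\overset p\to0
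\qquad\text{and}\qquad E\varphi_n^\pi-\operatorname{pow}(\lambda_n)\to0 .
\]
If $P_1=\dots=P_k$, then $E\varphi_n^\pi\le\alpha$ whenever $S_n$ is defined, with equality after the usual randomization at the critical value.
\end{theorem}

Case (a) contains the setting of Ditzhaus and Smaga (2022), without their conditions on two-point distributions and on the pooled mean. In case (b) the sequences of distributions are arbitrary, so the convergence is uniform over $\mathcal P(q,K)$. The $\theta_i$ need not be bounded, which matters because they can grow with $d$.

To compare powers, let $\lambda_n^*$ be $\lambda_n$ with $V$ replaced by $\operatorname{diag}(g'(\theta_i)^2\eta_i^2\tau_i^2/n_i)$. This is the noncentrality of the plug-in Wald statistic in fixed dimension.

\begin{corollary}
Suppose Assumption 1 and $\max_iC_i\le n^{1/6}$.
\begin{enumerate}
\item[(i)] Under the null hypothesis, $E\varphi_n^\pi\to\alpha$.
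\item[(ii)] If the $C_i$ stay in a compact subset of $(0,\infty)$ and $n\|T\gamma\|^2/\max(1,\varepsilon_n)\to\infty$, then $E\varphi_n^\pi\to1$.
\item[(iii)] If $d=o(n)$, $\varepsilon_n\to0$ and the $\tau_i$ are bounded away from zero, then $E\varphi_n^\pi-\operatorname{pow}(\lambda_n^*)\to0$. Moreover, with probability tending to one, no noise enters $S_n$.
\end{enumerate}
\end{corollary}

\section{Sharpness}

The first two parts of the next theorem show that the statistic had to be changed. The third shows that the range $d=o(n)$ in Corollary 1(iii) is optimal. By the \emph{plug-in test} we mean the permutation test of Ditzhaus and Smaga (2022).

\begin{theorem}\label{thm:sharp}
Let $k=2$ and $n_1=n_2$.
\begin{enumerate}
\item[(i)] Let $d/\sqrt n\to\omega\in(0,\infty)$. There are $P_1,P_2$ satisfying Assumption 1(b), with Lebesgue densities, the same non-zero mean and the same covariance matrix, for which the rejection probability of the plug-in test tends to $\operatorname{pow}(3\omega^2/10)>\alpha$.
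\item[(ii)] For $P_1=N(1,1)$ and $P_2=N(-1,1)$, the plug-in test of the true hypothesis $\mathcal H_{0,B}$ rejects with probability at least $1/2-o(1)$, for every $\alpha$.
\item[(iii)] Let $\liminf d/n>0$. No tests $\varphi_n$ satisfy $E\varphi_n-\operatorname{pow}(\lambda_n^*)\to0$ along all sequences $P_i=N(\mu_i,I)$ for which $\theta_1,\theta_2$ have finite positive limits.
\end{enumerate}
\end{theorem}

\section{Conclusions}

Permutation inference for the MCV remains valid up to proportional dimension, without any condition on the pooled mean, and it loses no local power for $d=o(n)$. Some limitations remain. The test depends on the order of the observations and may use auxiliary noise. The constant $c(K)$ is small and has not been optimized. In proportional dimension, the detection rate in Corollary 1(ii) exceeds $n^{-1/2}$ by an arbitrarily slowly growing factor. Apart from exactness under exchangeability, we make no claim about performance in small samples.

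\appendix
\section{Proofs}

Throughout, $Z=M^{-1/2}W$ and $u=\eta^{-1/2}M^{-1/2}\e$, so that $\|u\|=1$ and $R=u^\top Z$. For $P\in\mathcal P(4,K)$ we have $E(ZZ^\top)=I$ and $E(v^\top Z)^4\le K\|v\|^4$, and hence $E\|Z\|^4\le Kp^2$. Put $Q=M^{1/2}\Omega M^{1/2}$ and $D=I-Q$.

\subsection{Proof of Theorem \ref{thm:exp}}

Taking $c(K)$ small makes $h$ small and $\nu$ large, and gives $N\ge\nu/2$.

\begin{lemma}\label{lem:pilot}
Outside an event of probability $\lesssim m^{-1/5}$, we have $\|D\|\lesssim\sqrt h$.
\end{lemma}

\begin{proof}
Let $H_J=m^{-1}\sum_{j\in J}Z_jZ_j^\top$, let $H$ be this matrix for the whole pilot sample, and let $Y_j=Z_j\min(1,\sqrt{hm}/\|Z_j\|)$. We first show that, with the stated probability and for some $\rho\lesssim\sqrt h$,
\begin{equation}\label{three}
\operatorname{tr}H\le2p,\qquad H_J\succeq(1-\rho)I\ \text{ whenever }|J|\ge m-3hm,\qquad \frac1m\sum_{j\le m}Y_jY_j^\top\preceq(1+\rho)I .
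\end{equation}
We use $p=h^2m$ and $\min\{1/p,\,p^2/(mh)\}\le m^{-1/5}$. By Chebyshev's inequality, the first claim fails with probability at most $K/m$.

For the second, let $\phi(x)=\min(x^2,h^{-1/2})$. Then $E\phi(v^\top Z)\ge1-K\sqrt h$ for unit vectors $v$. Consider
\[
\sup_{\|v\|=1}\Big|\frac1m\sum_{j\le m}\phi(v^\top Z_j)-E\phi(v^\top Z)\Big| .
\]
As $\phi$ is $2h^{-1/4}$-Lipschitz, symmetrization and contraction bound its mean by $8h^{3/4}$. The Efron--Stein inequality bounds its variance by $\min(1/h,Kp^2)/m$. It is therefore at most $9\sqrt h$ outside an event of probability $\lesssim m^{-1/5}$. Omitting at most $3hm$ terms lowers $m^{-1}\sum_j\phi(v^\top Z_j)$ by at most $3\sqrt h$. Since $x^2\ge\phi(x)$, the second claim follows.

For the third we use Theorem 1 of Tikhomirov (2018). It states that for $m\ge2p$ i.i.d.\ centred vectors $Y_j\in\R^p$ with covariance matrix $\Gamma$ and $E(v^\top Y_1)^4\le K'(v^\top\Gamma v)^2$ for all $v$,
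\[
\Big\|\frac1m\sum_jY_jY_j^\top-\Gamma\Big\|\le c_{K'}\|\Gamma\|\Big\{\frac1m\max_jY_j^\top\Gamma^{-1}Y_j+\sqrt{\frac pm}\Big(1+\log^4\frac mp\Big)\Big\}
\]
with probability at least $1-1/p$. We apply it to our $Y_j$ multiplied by random signs. Since $P(\|Z\|^2>hm)\le h$, the Cauchy--Schwarz inequality gives $(1-\sqrt{Kh})I\preceq\Gamma\preceq I$. So we can take $K'=4K$, and the right-hand side is $\lesssim\sqrt h$. Alternatively, $m^{-1}\sum_jY_jY_j^\top\preceq H$, and a second moment bound in Frobenius norm gives $P(\|H-I\|>\sqrt h)\le Kp^2/(mh)$. The better of these two bounds completes the proof of \eqref{three}.

Now assume \eqref{three} with $\rho\le1/4$. Initially $\det H\le(\operatorname{tr}H/p)^p\le2^p$. Each deletion multiplies the determinant by $1-Z_j^\top H_J^{-1}Z_j/m<1-h$. After $\lceil2hm\rceil\le3hm$ deletions we would have $(3/4)^p\le2^p\exp(-2p)$, which is false. Hence the final set satisfies $H_J\succeq(1-\rho)I$. By the stopping rule, $\|Z_j\|^2\le\Lambda hm$ for $j\in J$, where $\Lambda=\|H_J\|$.

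By the trace bound, $J_0=\{j\le m:\|Z_j\|^2\le hm\}$ misses at most $2hm$ indices. Since $Y_j=Z_j$ on $J_0$, \eqref{three} yields
\[
H_{J_0}\preceq(1+\rho)I,\qquad m^{-1}\sum_{j\notin J_0}Y_jY_j^\top\preceq2\rho I .
\]
For $j\in J\setminus J_0$ we have $Z_jZ_j^\top\preceq\Lambda Y_jY_j^\top$. Thus $\Lambda\le1+\rho+2\rho\Lambda$, and $\|H_J-I\|\lesssim\sqrt h$. The lemma follows because $Q=H_J^{-1}$.
\end{proof}

The variance of a term of order $s$ in \eqref{est} is a sum over $s!$ orderings. Bounding them all alike would cost a logarithmic factor in the dimension. The next lemma gains a factor $p^{-1/4}$ each time an ordering changes direction.

\begin{lemma}\label{lem:orders}
Let $s\ge2$ and $A_j=Z_jZ_j^\top-I$. Let the vectors $x,y$ and the matrices $F_1,\dots,F_{s-1}$ be deterministic, with norm at most one. For a permutation $\pi$ of $\{1,\dots,s\}$ put $f_\pi=x^\top A_{\pi(1)}F_1A_{\pi(2)}\cdots F_{s-1}A_{\pi(s)}y$. Then
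\[
\sum_\pi|E(f_{\mathrm{id}}f_\pi)|\le(4K\beta_s)^sp^{s-1},\qquad\beta_s=\max(1,4s/\log p).
\]
\end{lemma}

\begin{proof}
An independent copy $Z'$ of $Z$ satisfies $E(Z^\top Z')^4\le K^2p^2$. For $j\in\{2,3,4\}$ and vectors $v_l$ in the unit ball, H\"older's inequality therefore gives
\begin{equation}\label{tensor}
\Big\|E\Big[Z^{\otimes j}\prod_{l=1}^{4-j}v_l^\top Z\Big]\Big\|_F^2
=E\Big[(Z^\top Z')^j\prod_{l=1}^{4-j}(v_l^\top Z)(v_l^\top Z')\Big]\le K^2p^{j/2}.
\end{equation}

By independence, $E(f_{\mathrm{id}}f_\pi)$ is a complete contraction of $s$ copies of the tensor $E(A_1\otimes A_1)=EZ^{\otimes4}-I\otimes I$. The first two indices of copy $j$ link it to copies $j-1$ and $j+1$, where $x$ counts as copy $0$ and $y$ as copy $s+1$. Its last two indices link it to the neighbours of $j$ in the sequence $\pi(1),\dots,\pi(s)$. We absorb the end vectors of $f_\pi$ into copies $\pi(1)$ and $\pi(s)$.

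Regard copy $j$ as a linear map from the indices linked to smaller copies to those linked to larger copies. The contraction is computed by starting from $x$, applying copies $1,\dots,s$ in turn, and taking the inner product with $y$. In each step the map is tensored with the identity on the other open indices, and the links carry the matrices $F_l$ or their transposes. Hence $|E(f_{\mathrm{id}}f_\pi)|$ is at most the product of the operator norms of the $s$ maps.

Call $\pi(l)$, $1<l<s$, a \emph{turn} if its two neighbours are both larger or both smaller than it. The first two indices of every copy are one input and one output, so there are three cases. In each, the first summand comes from \eqref{tensor} and the second from $I\otimes I$.
\begin{itemize}
\item Copies $\pi(1)$ and $\pi(s)$ have one index on one side and two on the other. Their norm is at most $Kp^{1/2}+1$.
\item A turn has one index on one side and three on the other. Its norm is at most $Kp^{3/4}+p^{1/2}$.
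\item Every other copy has two indices on each side. Its norm is at most $Kp+1$.
\end{itemize}
If $\pi$ has $t$ turns, it follows that $|E(f_{\mathrm{id}}f_\pi)|\le(2K)^sp^{s-1-t/4}$.

Cutting after each turn splits $\pi$ into $t+1$ monotone pieces of alternating direction. So $\pi$ is determined by the first direction and by the piece to which each value belongs, and at most $2(t+1)^s$ permutations have $t$ turns. Finally,
\[
\sum_{t=0}^{s-2}2(t+1)^sp^{-t/4}\le2\sum_{t=0}^{s-2}\big\{(t+1)\exp(-t/\beta_s)\big\}^s\le2(s-1)\beta_s^s\le(2\beta_s)^s.\qedhere
\]
\end{proof}

To prove the theorem, condition on a pilot sample with $\|D\|\le1/2$. The matrices $Q_j=D^jQ$ satisfy $\|Q_j\|\le\frac32\,2^{-j}$, $\sum_{j\ge0}\|Q_j\|\le3$ and $\sum_{j\ge0}Q_j=I$. Let $\Delta_l$ be the mean of the $A_j$ in block $l$. Since $I-\Omega M_l=M^{-1/2}(D-Q\Delta_l)M^{1/2}$, multiplying out \eqref{est} gives $\widehat\eta/\eta=\sum_{s=0}^L(-1)^sU_s$, where
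\[
U_s=\sum_{j_0+\dots+j_s\le L-s}\ \frac1{(L)_s}\sum_{l_1,\dots,l_s\ \mathrm{distinct}}u^\top Q_{j_0}\Delta_{l_1}Q_{j_1}\cdots\Delta_{l_s}Q_{j_s}u .
\]
First, $|U_0-1|\le2^{-L-1}\le1/\nu$. Next, without the restriction on $j_0+j_1$, the term $-U_1$ would equal $N^{-1}\sum_j\psi(X_j)$. The omitted part has $L^2$-norm $\lesssim N^{-1/2}\sum_{j\ge L}(j+1)2^{-j}\lesssim1/\nu$.

Let $s\ge2$ and fix $j_0,\dots,j_s$. The inner mean is an average over the $(L)_sb^s\ge(N/3)^s$ tuples of observations that lie in distinct blocks. Two of its terms are uncorrelated unless one tuple is a reordering of the other. Lemma \ref{lem:orders} and the triangle inequality thus give
\[
\|U_s\|_{L^2}\le3^{s+1}p^{-1/2}(24K\beta_sp/\nu)^{s/2}.
\]
For $s=2,3$ we have $\beta_s\lesssim1$, and the bound is $\lesssim\sqrt p/\nu$. For $4\le s\le L$ we use
\[
\beta_s\lesssim\log\nu/\log p\le1+\log_2(\nu/p)\lesssim(\nu/p)^{1/2}.
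\]
These terms are therefore at most $3p^{-1/2}z^s$ with $z\lesssim(p/\nu)^{1/4}$. For small $c(K)$ we have $z\le1/2$, and their sum is $\lesssim\sqrt p/\nu$. \qed

\subsection{Proof of Theorem \ref{thm:wald}}

Let $\bar P=\sum_i(n_i/n)P_i$. Its second moment matrix $\bar M$ dominates $\kappa$ times that of each group. Hence $P_1,\dots,P_k\in\mathcal P(q,K)$ implies $\bar P\in\mathcal P(q,K\kappa^{-q/2})\cap\mathcal P(4,K/\kappa^2)$. Under Assumption 1(a), all $P_i$ lie in $\mathcal P(4,K)$ for some $K$. In both cases Theorem \ref{thm:exp} applies, for large $n$, to samples of size $n_i$ from $P_i$ and from $\bar P$.

\begin{lemma}\label{lem:one}
Suppose Assumption 1, and let group $i$ be an i.i.d.\ sample from $P$, where $P=P_i$ or $P=\bar P$. Compute all population quantities under $P$, and put $a=\psi/\sigma$ and $w=\tau^2/\sigma^2\in[0,1]$. Then
\begin{equation}\label{lind}
E\big[a(X)^2\,1\{|a(X)|>x\sqrt n\}\big]\to0\qquad\text{for all }x>0 .
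\end{equation}
Moreover $\widehat V_{ii}/V_{ii}\overset p\to1$ and, with the sign of $g'$,
\begin{equation}\label{lin}
\frac{\widehat\gamma_i-g_n(\theta)}{\sqrt{V_{ii}}}=\pm\Big(N_i^{-1/2}\sum_{j\ \mathrm{main}}a(X_{ij})+\sqrt{1-w}\,\xi_i\Big)+o_p(1).
\end{equation}
\end{lemma}

\begin{proof}
In case (b), $E|a(X)|^{q/2}\lesssim(\log n)^{q/4}$ by \eqref{floor}. This gives \eqref{lind} because $q>4$. In case (a) with $P=P_i$, either $a=0$ almost surely or $|a|\le|\psi|/\tau$. In case (a) with $P=\bar P$, the function $a$ is a polynomial of degree at most two, with norm at most $\kappa^{-1/2}$ in $L^2(P_1+\dots+P_k)$. A bounded subset of a finite-dimensional subspace of $L^2$ has a square integrable envelope, so \eqref{lind} holds again.

By \eqref{lind} and the weak law for triangular arrays, $N_i^{-1}\sum_ja(X_{ij})^2-w\overset p\to0$, while $N_i^{-1}\sum_ja(X_{ij})\overset p\to0$. So the empirical standard deviation of the $R_j^2$ is $\tau+o_p(\sigma)$. Now $\widehat\tau_i$ is the empirical coefficient of variation of the $(\widehat u^\top Z_j)^2$, where $\widehat u=Qu/\|Qu\|$. Given a pilot sample as in Lemma \ref{lem:pilot},
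\[
E\big\{(\widehat u^\top Z)^2-R^2\big\}^2\le4K\|\widehat u-u\|^2\lesssim h=o(\varepsilon_n),
\]
and the mean of the $(\widehat u^\top Z_j)^2$ is $1+o_p(1)$. As the empirical standard deviation is a seminorm, $\widehat\tau_i=\tau+o_p(\sigma)$. Consequently $\widehat\sigma_i/\sigma\overset p\to1$ and $(\widehat\sigma_i^2-\widehat\tau_i^2)/\sigma^2=1-w+o_p(1)$.

Theorem \ref{thm:exp} and $p/n=o(\varepsilon_n)$ now show that $\widehat\eta_i/\eta\overset p\to1$, and that $\sqrt{N_i}(\widetilde\theta_i-\theta)/(\eta\sigma)$ equals the bracket in \eqref{lin} up to $o_p(1)$. Since $\sigma^2\lesssim\log n$,
\[
|\widetilde\theta_i-\theta|/\max(\theta,n^{-1/3})=O_p(n^{-1/6}\sqrt{\log n})=o_p(1).
\]
We have $g_n'(x)=g'(\max(x,n^{-1/3}))$, and $g'$ is a multiple of a power function. Hence $g_n'(x)/g_n'(\theta)\overset p\to1$ uniformly in $x$ between $\theta$ and $\widetilde\theta_i$. The mean value theorem completes the proof.
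\end{proof}

For positive definite $V$, let $\Pi$ be the orthogonal projection onto the range of $V^{1/2}T^\top$. It has rank $r$, and
\begin{equation}\label{proj}
(Tx)^\top(TVT^\top)^+Tx=\min_{y:\,Ty=0}(x-y)^\top V^{-1}(x-y)=\|\Pi V^{-1/2}x\|^2 .
\end{equation}
The middle expression shows that replacing $\widehat V$ by $V$ changes $S_n$ by a factor $1+o_p(1)$, however different the entries of $V$ are. By Lemma \ref{lem:one} and Lindeberg's theorem, $V^{-1/2}(\widehat\gamma-\gamma)\overset d\to N(0,I)$. Every subsequence has a further subsequence along which $\Pi$ converges and $\lambda_n=\|\Pi V^{-1/2}\gamma\|^2\to\lambda\in[0,\infty]$. Along it, $S_n\overset d\to\chi_r^2(\lambda)$ if $\lambda<\infty$, and $S_n\overset p\to\infty$ otherwise. \qed

\subsection{Proof of Theorem \ref{thm:perm} and Corollary 1}

The following comparison is a uniform form of the contiguity argument of Chung and Romano (2013). Its constant does not depend on the dimension.

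\begin{lemma}\label{lem:dom}
For every $i$ and every measurable set $F$,
\[
P\big((X_{i1}^\pi,\dots,X_{in_i}^\pi)\in F\big)\lesssim\bar P^{\otimes n_i}(F).
\]
\end{lemma}

\begin{proof}
Let $(\ell_j,Y_j)$, $j\le n$, be i.i.d., with $P(\ell_j=l)=n_l/n$ and $Y_j\sim P_l$ given $\ell_j=l$. Let $\mathcal A$ be the event that each label $l$ occurs $n_l$ times. Given $\mathcal A$, the sequence $(Y_j)$ is distributed as $\mathbf X^\pi$. Conditioning on the first $n_i$ pairs bounds the probability in question by $\bar P^{\otimes n_i}(F)\,p^*/P(\mathcal A)$, where $p^*$ is the largest point mass of the label counts in $n-n_i\ge\kappa n$ trials.

A multinomial point mass is a product of $k$ Poisson point masses divided by the Poisson point mass of the total. Stirling's formula therefore gives $p^*\lesssim n^{-(k-1)/2}\lesssim P(\mathcal A)$.
\end{proof}

From now on $\theta,a,w,V$ and $\Pi$ refer to $\bar P$. By Lemma \ref{lem:dom} and the independence of $\xi^\pi$, the relation $\widehat V_{ii}/V_{ii}\overset p\to1$ and the expansion \eqref{lin} hold for each permuted group, under the joint law of data, permutation and noise.

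Here $V$ is a multiple of $\operatorname{diag}(1/N_i)$. So $T\mathbf 1=0$ implies $\Pi f=0$ for $f=(\sqrt{N_i/n})_{i\le k}$. Let $a_1,\dots,a_n$ be the pooled values $a(X_{ij})$, with mean $\bar a$, and put
\[
\zeta_i=N_i^{-1/2}\sum_{j\ \mathrm{main}}\{a(X^\pi_{ij})-\bar a\}.
\]
The centring terms $g_n(\theta)$ and $\bar a$ contribute only multiples of $f$. Since $\zeta=O_p(1)$, \eqref{proj} gives
\begin{equation}\label{red}
S_n^\pi=\big\|\Pi\big(\zeta+\sqrt{1-w}\,\xi^\pi\big)\big\|^2+o_p(1).
\end{equation}
By Markov's inequality, the conditional probability given $\mathbf X$ that the remainder exceeds any fixed positive number in absolute value tends to zero in probability.

The $a_j$ are independent, and the average of their laws is the law of $a(X)$ under $\bar P$. Hence $E\bar a=0$ and $\operatorname{Var}\bar a\le1/n$, and \eqref{lind} yields
\[
n^{-1}\sum_j(a_j-\bar a)^2-w\overset p\to0,\qquad n^{-1/2}\max_j|a_j-\bar a|\overset p\to0 .
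\]
Given any subsequence, pass to a further one along which these limits hold almost surely and $\Pi,f,w$ converge. We keep the same letters for the limits and condition on $\mathbf X$.

For $z\in\R^k$ we have $z^\top\zeta=\sum_jc_j(a_{\pi(j)}-\bar a)$, where $c_j=z_i/\sqrt{N_i}$ on the main sample of group $i$ and $c_j=0$ elsewhere. Its variance is
\[
v_n=\frac1{n-1}\sum_j(c_j-\bar c)^2\sum_j(a_j-\bar a)^2\to w\{\|z\|^2-(z^\top f)^2\}.
\]
If the limit is zero, $z^\top\zeta$ tends to zero in probability. Otherwise we use the theorem of Bolthausen (1984). It bounds the Kolmogorov distance between $z^\top\zeta/\sqrt{v_n}$ and $N(0,1)$ by an absolute constant times
\[
\frac1{nv_n^{3/2}}\sum_j|c_j-\bar c|^3\sum_j|a_j-\bar a|^3=O\big(n^{-1/2}\max_j|a_j-\bar a|\big)\to0 .
\]
Thus $\zeta\overset d\to N(0,w(I-ff^\top))$ conditionally. As $\Pi f=0$, the vector in \eqref{red} converges to $N(0,\Pi)$, and its squared norm converges to $\chi_r^2$. P\'olya's theorem gives the first assertion. The critical value therefore tends to $\chi^2_{r,1-\alpha}$ in probability, and the subsequence argument in the proof of Theorem \ref{thm:wald} gives the second.

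If $P_1=\dots=P_k$, then $(\mathbf X,\xi)$ and $(\mathbf X^\pi,\xi^\pi)$ have the same law. The critical value is a symmetric function of the pooled data. So $S_n$ exceeds it with the same probability as $S_n^\pi$, which is at most $\alpha$. The same argument gives equality for the randomized test.

In Corollary 1(i) we have $\lambda_n=0$. In (ii), $V_{ii}=O(\max(1,\varepsilon_n)/n)$, so $\lambda_n\to\infty$ by \eqref{proj}. In (iii), $\sigma_i=\tau_i$ eventually and $N_i/n_i\to1$, so $\lambda_n=(1+o(1))\lambda_n^*$. Also $\widehat\tau_i/\tau_i\overset p\to1$, so the floor is inactive with probability tending to one. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

Let $\widehat M$ be the mean of $W_jW_j^\top$ in a group of size $\nu=n/2$. In our notation, the plug-in test estimates $\theta$ by $\check\theta=\e^\top\widehat M^{-1}\e-1$. It estimates the variance of $g(\check\theta)$ by $g'(\check\theta)^2/\nu$ times the empirical variance of the $(\e^\top\widehat M^{-1}W_j)^2$.

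\emph{(i)} Let $X=(Y,\varrho G^\top)^\top$, where $Y$ is uniform on $(0,1)$ and $G\sim N(0,I_{d-1})$ is independent of $(Y,\varrho)$. Take $\varrho=1$ under $P_1$ and $\varrho^2=\{1+(2-3Y)^2\}/2$ under $P_2$. Both laws have densities, mean $(1/2,0,\dots,0)^\top$ and covariance matrix $\operatorname{diag}(1/12,1,\dots,1)$. They are sub-Gaussian uniformly in $d$, so Assumption 1(b) holds for large $n$. In both groups $\eta=4$, $R=2-3Y$ and $\tau^2=6/5$. However, $E(\varrho^2R^2)$ equals $1$ under $P_1$ and $8/5$ under $P_2$.

The following argument applies to i.i.d.\ samples from $P_1$, $P_2$ or $\bar P$. For uniformly sub-Gaussian vectors, $\|\widehat M-M\|=O_p(\sqrt{d/n})$; this is Theorem 4.6.1 of Vershynin (2018), applied after whitening and multiplying by random signs. Let $W_j^0=(1,Y_j)^\top$, and let $\widehat M_0$ and $\check\theta_0$ be computed from these vectors. Block inversion gives
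\[
\check\theta-\check\theta_0=y^\top Hy,\qquad y=\frac1\nu\sum_j\varrho_j\big(\e^\top\widehat M_0^{-1}W_j^0\big)G_j,
\]
where $H$ is the lower right block of $\widehat M^{-1}$, so that $\|H-I\|\overset p\to0$. Given all $(Y_j,\varrho_j)$, the vector $y$ is centred normal with covariance matrix $\nu^{-1}\{4E(\varrho^2R^2)+o_p(1)\}I_{d-1}$. Hence
\begin{equation}\label{shift}
\check\theta=\check\theta_0+4E(\varrho^2R^2)\,d/\nu+o_p(n^{-1/2}).
\end{equation}
With $\delta=(\widehat M^{-1}-M^{-1})\e$ we also have
\[
\nu^{-1}\sum_j(\delta^\top W_j)^4\le\|\delta\|^4\|\widehat M\|\max_j\|W_j\|^2=O_p(d^3/n^2)=o_p(1).
\]
So the empirical variance of the $(\e^\top\widehat M^{-1}W_j)^2$ tends to $\eta^2\tau^2=96/5$.

For the original groups it follows that $\sqrt n(\check\theta_2-\check\theta_1)\overset d\to N(24\omega/5,\,384/5)$. The plug-in statistic therefore tends to $\chi_1^2(3\omega^2/10)$. By Lemma \ref{lem:dom}, both permuted groups satisfy \eqref{shift} with the same shift, which cancels, and their variance estimators have the same limit as before. Up to $o_p(1)$, the permuted statistic thus equals the one computed from the first coordinates alone. By Theorem 4 of Ditzhaus and Smaga (2022) with $d=1$, its conditional limit is $\chi_1^2$.

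\emph{(ii)} Let $U=\sqrt n\,\bar X\sim N(0,1)$, where $\bar X$ is the pooled sample mean. By Lemma \ref{lem:dom}, the permuted groups have means $\bar X_i^\pi=O_p(n^{-1/2})$, variances tending to $2$, and fourth moments of order $O_p(1)$. For $d=1$, the estimated variance of $\check\theta^{1/2}$ is $\nu^{-1}$ times the empirical variance of $\pm z_j-\check\theta^{1/2}z_j^2/2$, where the $z_j$ are the standardized observations. In the permuted groups it is therefore $(1+o_p(1))/\nu$. Since $\big||\bar X_1^\pi|-|\bar X_2^\pi|\big|\le2|\bar X|$, the permuted statistic, and hence the critical value, is at most $U^2/2+o_p(1)$.

Let $s_1,s_2$ be the standard deviations of the original groups, and put $U'=\sqrt n(s_2-s_1)$. Then $U'$ is independent of $U$ and tends to $N(0,2)$. By the delta method, the original statistic is $(2U+U')^2/6+o_p(1)$. On $\{UU'>0\}$ we have $(2U+U')^2/6>2U^2/3>U^2/2$, and this event has probability $1/2$.

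\emph{(iii)} Choose $\omega>0$ such that $d/\nu\ge\omega$ eventually, and fix $\theta>0$. Let $\theta_2=\theta$, and compare the null value $\theta_1=\theta$ with the alternative $\theta_1=\theta+\nu^{-1/2}$. For normal data $\eta^2\tau^2=4\theta+2\theta^2$. So $\lambda_n^*\to1/(8\theta+4\theta^2)$ under the alternative.

Suppose that tests as in (iii) exist. Their rejection probabilities converge uniformly in the direction of $\mu_1$, so we may draw this direction uniformly from the sphere. In the resulting problem, $\nu\|\bar X_1\|^2\sim\chi_d^2(\nu\theta_1)$ is sufficient and has a monotone likelihood ratio. It is asymptotically normal with variance $(1+o(1))(2d+4\nu\theta)$ under both hypotheses, and its mean is shifted by $\sqrt\nu$. The Neyman--Pearson lemma gives
\[
\operatorname{pow}\big(1/(8\theta+4\theta^2)\big)\le\Phi\big((2\omega)^{-1/2}-\Phi^{-1}(1-\alpha)\big)<1 ,
\]
where $\Phi$ is the standard normal distribution function. The left-hand side tends to one as $\theta\downarrow0$, a contradiction. \qed

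\section*{References}
\begin{list}{}{\small\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aerts, S. and Haesbroeck, G. (2017). Robust asymptotic tests for the equality of multivariate coefficients of variation. \emph{TEST} 26, 163--187.
\item Alon, N., Yuster, R. and Zwick, U. (1995). Color-coding. \emph{J. ACM} 42, 844--856.
\item Bodnar, T., Dette, H., Parolya, N. and Thors\'en, E. (2019). Sampling distributions of optimal portfolio weights and characteristics in low and large dimensions. SFB 823 Discussion Paper 17/2019.
\item Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. \emph{Z. Wahrsch. Verw. Gebiete} 66, 379--386.
\item Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
\item Chung, E. and Romano, J. P. (2013). Exact and asymptotically robust permutation tests. \emph{Ann. Statist.} 41, 484--507.
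\item Ditzhaus, M. and Smaga, \L. (2022). Permutation test for the multivariate coefficient of variation in factorial designs. \emph{J. Multivariate Anal.} 187, 104848. Theorem numbers refer to arXiv:2003.13277.
\item Ditzhaus, M. and Smaga, \L. (2023). Inference for all variants of the multivariate coefficient of variation in factorial designs. arXiv:2301.12009.
\item Dunagan, J. and Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces. \emph{J. Comput. System Sci.} 68, 335--373.
\item Janssen, A. (1997). Studentized permutation tests for non-i.i.d.\ hypotheses and the generalized Behrens--Fisher problem. \emph{Statist. Probab. Lett.} 36, 9--21.
\item Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
\item Liu, N., Li, C., Gu, Y. and Liu, L. (2026). Stabilized higher-order influence functions: statistical theory of a class of bilinear forms. arXiv:2607.04743.
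\item Pauly, M., Brunner, E. and Konietschke, F. (2015). Asymptotic permutation tests in general factorial designs. \emph{J. R. Stat. Soc. B} 77, 461--473.
\item Pauly, M. and Smaga, \L. (2020). Asymptotic permutation tests for coefficients of variation and standardised means in general one-way ANOVA models. \emph{Stat. Methods Med. Res.} 29, 2733--2748.
\item Pav, S. E. (2013). Asymptotic distribution of the Markowitz portfolio. arXiv:1312.0557.
\item Rinaldo, A., Wasserman, L. and G'Sell, M. (2019). Bootstrapping and sample splitting for high-dimensional, assumption-lean inference. \emph{Ann. Statist.} 47, 3438--3469.
\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.
\item Tikhomirov, K. (2018). Sample covariance matrices of heavy-tailed distributions. \emph{Int. Math. Res. Not.} 2018, 6254--6289. arXiv:1606.03557.
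\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Voinov, V. G. and Nikulin, M. S. (1996). \emph{Unbiased Estimators and Their Applications, Vol.\ 2}. Kluwer.
\end{list}

\end{document}
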